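# Finite sample confidence sets of mode without independence: the optimal order of width under a variance bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a finite sample valid confidence set for the mode of a univariate unimodal density can be when the dependence in the data is known only through a variance bound. The assumption is that the fraction of the sample in any interval $I$ has mean $F(I)$ and variance at most $\varepsilon F(I)^\gamma$, with $\varepsilon$ and $\gamma\in(0,1]$ known. Pairwise independent samples satisfy it, as do several kinds of mixing and negatively dependent samples. We construct one valid confidence interval and bound its width, at every unimodal density, by an explicit functional of the excess mass. For $2/n\le\varepsilon\le\alpha\le1/8$, no set valid at level $1-\alpha$ improves this bound over all rearrangements of the density, except by constant factors in the width and in $\varepsilon$. For bounded densities, $\alpha\le1/16$ and large $n$, the lower bound already holds for pairwise independent samples. No logarithmic factor is lost. The interval is defined by test inversion and has very large constants, so it settles the optimal order and is not a practical algorithm.

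## 1 Introduction and Motivation

A density $f$ on $\mathbb R$ is unimodal with mode $\theta_0$ if it is non-decreasing to the left of $\theta_0$ and non-increasing to the right. Estimators of $\theta_0$ from an iid sample go back to Parzen (1962), Chernoff (1964) and Venter (1967). When $f$ falls away from its peak like $|x-\theta_0|^\beta$, the minimax rate is $n^{-1/(2\beta+1)}$ (Arias-Castro et al., 2022).

Unimodality alone permits finite sample inference. Edelman (1990) obtained a valid interval from one observation, and Lanke (1974) obtained one from the sample range. Intervals that shrink follow from simultaneous confidence statements about order statistics (Hengartner and Stark, 1995; Dümbgen and Walther, 2008). Paul and Kuchibhotla (2025) give constructions that adapt to $\beta$, with width bounds that exceed the minimax rate by a diverging factor. Doss and Wellner (2019) give asymptotic intervals for log-concave densities, and Wang and Ramdas (2026) give confidence sequences for the mode.

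All these guarantees of shrinkage assume independence. Paul and Kuchibhotla take up dependent data in their appendix, but the set proposed there does not shrink to a point, even for independent data. Rates for kernel estimators of the mode under dependence are available (El Alem et al., 2024), but they do not yield finite sample confidence sets.

What is usually known about dependent data is an effective sample size, that is, a bound on variances. This makes two standard tools unavailable. Sample splitting no longer separates the choice of a test from its evaluation. Uniform confidence bands also lose a diverging factor, as in the Rademacher–Menshov inequality.

We show that the problem nevertheless has an explicit solution. For pairwise independent data it reads as follows. Let $M(u)=\int(f-u)_+$ be the excess mass of Müller and Sawitzki (1991), and let $\mu$ solve

$$\mathbb E\Big[\frac1{\max\{M(f(X)),\mu\}^2}\Big]=2n\alpha,\qquad X\sim f. \tag{1}$$

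Up to constant factors in $n$ and in the width, the optimal width is the length of the level set $\{x:M(f(x))\le\mu\}$. This width is attained at every unimodal density. For bounded $f$, $\alpha\le1/16$ and large $n$, it cannot be improved over all rearrangements of $f$.

The reason for (1) is that pairwise independence allows a false peak of mass $M(f(x))$ to appear near $x$ with probability of order $f(x)\,dx/\{nM(f(x))^2\}$. A region can be excluded only if the total probability of false peaks in it is small compared with $\alpha$.

### 1.1 Contributions and Organization

1. Under a known variance bound, we construct a valid confidence interval and bound its width at every unimodal density, with no regularity conditions (Theorems 1 and 2).
2. We prove a matching lower bound over the rearrangements of every unimodal density when $2/n\le\varepsilon\le\alpha\le1/8$ (Theorem 3). For bounded densities, $\alpha\le1/16$ and large $n$, we prove it with exactly pairwise independent samples (Theorem 4).
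3. We verify the variance bound for several dependence structures. In particular, pairwise negative regression dependence at most doubles the variance of any additive statistic (Theorem 5).

Benchmarks for individual functions have been studied under independence, for instance by Cai et al. (2024) for the minimizer of a convex function and by Compton and Valiant (2025) for location. Those benchmarks are two-point testing rates. Ours adds up contributions from all scales.

**Organization.** Section 2 contains the method and the main results. Section 3 works out examples, and Section 4 concludes. Proofs are in the appendix.

## 2 Methods

Let $\mathcal U$ be the class of distributions on $\mathbb R$ with a unimodal density, bounded or not. We use the same letter for a distribution and its distribution function. Let $F_n$ be the empirical distribution of $X_1,\dots,X_n$.

**Assumption 1** (Variance bound). There is $F\in\mathcal U$ such that, for every interval $I$,

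$$\mathbb E\,F_n(I)=F(I),\qquad \operatorname{Var}F_n(I)\le\varepsilon F(I)^\gamma .$$

The constants $\varepsilon>0$ and $\gamma\in(0,1]$ are known.

The observations need not be identically distributed. If their laws lie in $\mathcal U$ and share a mode, then $F$ is their average and has that mode. A confidence set is *valid* at level $1-\alpha$ if it contains each mode of $F$ with probability at least $1-\alpha$, under every joint law satisfying Assumption 1. Its width is its diameter.

### 2.1 A benchmark for the width

For $0<t<1$, let $u(t)$ be the unique level with $M(u(t))=t$. Let $K_F(t)$ be the closure of $\{f\ge u(t)\}$, and let $p_F(t)=F(K_F(t))$. For $t\ge1$ put $K_F(t)=\mathbb R$ and $p_F(t)=1$. Define

$$\Psi_F(\mu)=\int_\mu^\infty\frac{p_F(t)^\gamma}{t^3}\,dt .$$

Since $p_F(t)\ge\min(t,1)$, this function decreases continuously from $\infty$ to $0$. For $\lambda>0$ define $\mu_F(\lambda)$ and the *critical width* $w_F(\lambda)$ by

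$$\Psi_F(\mu_F(\lambda))=\lambda,\qquad w_F(\lambda)=|K_F(\mu_F(\lambda))|. \tag{2}$$

For $\gamma=1$ and $\lambda=n\alpha$, the first equation is (1).

We call $F'\in\mathcal U$ a *rearrangement* of $F$ if $|\{f'>u\}|=|\{f>u\}|$ for all $u>0$. All rearrangements have the same critical width.

### 2.2 Confidence interval of mode using test inversion

We test each candidate $F\in\mathcal U$ against the data, but only on windows where $F$ itself is visibly curved. There are few enough such windows for Chebyshev's inequality to control them all.

For $0<t<1$, write $K_F(t)=[a,b]$ and $T(x)=F(x)-u(t)x$. Define

$$J_F(t)=\{x:T(a)\le T(x)\le T(b)\}=[x_-,x_+].$$

This is an interval containing $K_F(t)$, and it is closely related to the dip of Hartigan and Hartigan (1985). Put $J_F(t)=\mathbb R$ for $t\ge1$. Let $B(y,\ell)=[y-\ell,y+\ell]$. Let $N_F(B)$ be the distance from $F$ to the affine functions in the supremum norm on $B$.

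> **Algorithm 1.** Confidence interval for the mode under a variance bound
>
> **Input:** the sample, the level $1-\alpha$, and $(\varepsilon,\gamma)$.
>
> 1. Set $\delta=10^{-3}$ and $C_1=10^{17}/\gamma$. For $F\in\mathcal U$ write $W_F=F_n-F$.
> 2. Say that $F$ *passes at level* $1$ if $\sup_x|W_F(x)|\le\delta$.
> 3. For $t\in\{1/2,1/4,\dots\}$, say that $F$ *passes at level* $t$ if
> $$\frac1{2\ell}\int_{B(y,\ell)}|W_F(x)-W_F(x_-)|\,dx\le\delta t$$
> for all $y\in J_F(t)$ and $0<\ell\le|J_F(t)|$ such that $N_F(B(y,\ell))\ge\delta t$.
> 4. Accept $F$ if it passes at every $t\in\{1,1/2,1/4,\dots\}$ with $C_1\varepsilon\Psi_F(t)\le\alpha$.
>
> **Output:** the convex hull $\widehat{\mathrm{CI}}_{n,\alpha}$ of the modes of all accepted $F$.

**Theorem 1.** *Under Assumption 1, for all $n\ge1$ and $\alpha\in(0,1)$, the interval $\widehat{\mathrm{CI}}_{n,\alpha}$ contains every mode of $F$ with probability at least $1-\alpha$.*

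The proof is in Appendix S.2. For an interval $K$, let $3K$ be the interval with the same centre and three times the length.

**Theorem 2.** *Let $C_2=864C_1$ and $0<\eta\le\alpha$. Under Assumption 1, with probability at least $1-\eta$,*

$$\widehat{\mathrm{CI}}_{n,\alpha}\subset3K_F\Big(\mu_F\Big(\frac{\eta}{C_2\varepsilon}\Big)\Big),\qquad\text{and so}\qquad \operatorname{Width}(\widehat{\mathrm{CI}}_{n,\alpha})\le3\,w_F\Big(\frac\eta{C_2\varepsilon}\Big).$$

The difficulty in Theorem 2 is that different candidates are tested on different windows. Given two candidates and a point, we take the smallest window about that point on which both are curved. Both are tested there, and one of them is nearly affine there. Unimodality then forces them to be close at the point itself. An induction on $t$ completes the argument (Appendix S.3).

**Remark 1.** Both theorems are proved on explicit measurable events, so they hold in inner probability without any measurability assumption on the hull. The constants have not been optimized, and the output is $\mathbb R$ unless $C_1\varepsilon\le2\alpha$.

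### 2.3 Optimality of the width

**Theorem 3.** *Let $2/n\le\varepsilon\le\alpha\le1/8$ and $C_3=10^8/\gamma$. Let $\widehat{\mathrm{CS}}$ be any confidence set valid at level $1-\alpha$. For every $F\in\mathcal U$ there are a rearrangement $F'$ and an exchangeable sample with marginal $F'$, satisfying Assumption 1, such that*

$$\mathbb P\Big(\operatorname{Width}(\widehat{\mathrm{CS}})\ge\tfrac1{32}\,w_F(C_3\alpha/\varepsilon)\Big)\ge\alpha .$$

The competitor $\widehat{\mathrm{CS}}$ may be designed with knowledge of $F$ up to rearrangement, while Algorithm 1 uses no such knowledge. The constants inside $w_F$ in Theorems 2 and 3 amount to multiplying $\varepsilon$ by a constant. They must stay inside, because $w_F$ can jump.

The proof (Appendix S.4) plants a second peak, at a random scale, that cannot be told apart from the true one. The next theorem shows that this can be done without creating any dependence between pairs.

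**Theorem 4.** *Let $\gamma=1$ and $\alpha\le1/16$. Let $F\in\mathcal U$ have a bounded density, and suppose that*

$$n\alpha\,M(0.9\sup f)^2\ge1,\qquad n\,\mu_F(C_3n\alpha)\ge80. \tag{3}$$

*Let $\widehat{\mathrm{CS}}$ have coverage at least $1-\alpha$ for all pairwise independent samples with a common marginal in $\mathcal U$. Then there is a pairwise independent sample, whose common marginal is a rearrangement of $F$, such that*

$$\mathbb P\Big(\operatorname{Width}(\widehat{\mathrm{CS}})\ge\tfrac1{32}\,w_F(C_3n\alpha)\Big)\ge\alpha .$$

*For fixed $F$ and $\alpha$, condition (3) holds for all large $n$.*

The proof is in Appendix S.5.

### 2.4 Dependence structures satisfying the variance bound

Following Lehmann (1966), $X_j$ is *negatively regression dependent* on $X_i$ if its conditional law given $X_i=x$ is stochastically non-increasing in $x$. Every pair has this property under a Gaussian copula with non-positive correlations.

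**Theorem 5.** *Suppose that $X_j$ is negatively regression dependent on $X_i$ for all $i\ne j$. Then for all square integrable $\phi_1,\dots,\phi_n$, monotone or not,*

$$\operatorname{Var}\sum_i\phi_i(X_i)\le2\sum_i\operatorname{Var}\phi_i(X_i).$$

*The constant $2$ cannot be reduced.*

If the common marginal is in $\mathcal U$, Assumption 1 holds in the following cases. The proofs are in Appendix S.6.

| Dependence | $\varepsilon$ | $\gamma$ |
|---|---|---|
| Pairwise independence | $1/n$ | $1$ |
| Each $X_i$ is pairwise independent of all but $\kappa-1$ others | $\kappa/n$ | $1$ |
| Maximal correlation at lag $k$ is at most $\rho_k$ | $(1+2\sum_k\rho_k)/n$ | $1$ |
| Pairwise negative regression dependence | $2/n$ | $1$ |
| Strong mixing coefficients at most $Ak^{-a}$, with $a>1$ | $C(A,a)/n$ | $1-1/a$ |
| Wide orthant dependence with coefficient $g$ | $\{2(1+\log2g)/n\}^{1-\gamma}$ | any $\gamma<1$ |

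The last row refers to the notion of Wang et al. (2013), and it contains all the named structures in the appendix of Paul and Kuchibhotla. Theorem 3 concerns the whole class defined by Assumption 1. We do not claim that it is sharp for each row separately.

## 3 Examples

If the mode is unique, then $w_F(\lambda)\to0$ as $\lambda\to\infty$. So the interval shrinks to the mode whenever $\varepsilon\to0$.

**Power peaks.** Suppose $f(\theta_0)-f(x)\asymp|x-\theta_0|^\beta$ near $\theta_0$, with $\beta>0$. Then $|K_F(t)|\asymp p_F(t)\asymp t^{1/(\beta+1)}$ for small $t$, and

$$w_F(\alpha/\varepsilon)\asymp(\varepsilon/\alpha)^{1/(2\beta+2-\gamma)}\qquad\text{as }\varepsilon/\alpha\to0 .$$

Under pairwise independence or negative regression dependence, the width is therefore $O_P(n^{-1/(2\beta+1)})$. This is the iid minimax rate, attained without knowledge of $\beta$ and without a logarithmic factor.

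**Poles.** If $f(x)\asymp|x-\theta_0|^{-a}$ near $\theta_0$, with $0<a<1$, then $p_F(t)\asymp t$ and $|K_F(t)|\asymp t^{1/(1-a)}$. The critical width has order $(\varepsilon/\alpha)^{1/\{(2-\gamma)(1-a)\}}$.

**A narrow bump.** Raise the uniform density on $[0,1]$ by five percent on an interval of length $n^{-0.6}$, and normalize. With iid data, a scan over windows locates the bump to within $O_P(n^{-0.6})$. Yet for fixed $\alpha\le1/16$ and large $n$, condition (3) holds and $w_F(C_3n\alpha)=1$. Under pairwise independence alone, the worst-case width is thus of constant order.

## 4 Conclusions and Future Directions

Under a variance bound, and in the range of Theorem 3, formula (2) gives the order of the best width of a confidence set for the mode at every unimodal density. For bounded densities and large samples, the same formula governs pairwise independence.

Three questions remain. The first is to attain (2) with a fast algorithm and moderate constants. The second is the endpoint $\gamma=0$, which our proof does not reach. The third is whether (1), which makes sense in any dimension, also governs multivariate densities with convex level sets.

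# Appendix

## S.1 Auxiliary results

Fix $F\in\mathcal U$ and $0<t<1$. Use the notation of Section 2.2, with $u=u(t)$. The function $T$ decreases strictly from $+\infty$ on $(-\infty,a]$, rises by $t$ on $[a,b]$, and decreases strictly to $-\infty$ on $[b,\infty)$. Hence $T(x_-)=T(b)$ and $T(x_+)=T(a)$. Put $q_F(t)=F(J_F(t))$. Then

$$F(I)\le u|I|+t\ \text{ for every interval }I,\qquad t\le p_F(t)\le q_F(t),\qquad u|J_F(t)|=q_F(t)+t. \tag{E.1}$$

For $x<y<z$ let

$$\Delta_F(x,y,z)=\frac{(z-y)F(x)+(y-x)F(z)}{z-x}-F(y).$$

This is unchanged when $F$ is replaced by $T$. We claim that

$$\Delta_F(x_-,a,b)=t,\qquad \Delta_F(x,y,z)\le t\ \text{ whenever }x\ge x_-. \tag{E.2}$$

The equality is immediate. For the inequality, let $\theta\in[a,b]$ be a mode. If $x\ge\theta$, concavity gives $\Delta_F\le0$. If $x<\theta<z$, then $\Delta_F$ is convex in $y\in[\theta,z]$ and vanishes at $y=z$. It therefore suffices to treat $y\le\theta$. In that case $T(y)\ge T(a)$ and $T(x),T(z)\le T(b)$, which proves the claim. The mirror image of (E.2) holds at $x_+$.

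**Lemma 1.** *Let $F,G\in\mathcal U$ and $0<t<t'<1$.*

*(i) If the oscillation of $F-G$ on $J_G(t')$ is less than $t'-t$, then $J_F(t)\subset J_G(t')$. In particular, $J_F(t)$ increases with $t$.*

*(ii) If $t'>2t$, then $J_F(t)\subset3K_F(t')$. Consequently $q_F(t)\le3p_F(3t)$ for all $t>0$.*

*(iii) If $B\supset J_F(t)$, then $N_F(B)\ge t/2$.*

*Proof.* We treat left endpoints, since right endpoints are symmetric.

(i) The triple in (E.2) for $G$ at level $t'$ has $\Delta_G=t'$, so it has $\Delta_F>t$. By (E.2) for $F$, its first point lies to the left of $J_F(t)$.

(ii) Let $K_F(t')=[a',b']$. Then $\Delta_F(2a'-b',a',b')\ge t'/2>t$, so $2a'-b'$ lies to the left of $J_F(t)$. Also $F(3K_F(t'))\le3p_F(t')$, because $f$ is smaller outside $K_F(t')$ than inside.

(iii) We have $t=\Delta_F(x_-,a,b)\le2N_F(B)$. ∎

**Lemma 2.** *Let $\phi$ be continuous, convex to the left of some $\theta$ and concave to its right. Then*

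$$|\phi(y)|\le20\cdot\frac1{2\ell}\int_{B(y,\ell)}|\phi|.$$

*Proof.* Take $y=0$ and $\ell=1$, and put $S=\int_{-1}^1|\phi|$. Replacing $\phi(x)$ by $-\phi(-x)$ if necessary, assume $\theta\le0$.

Concavity gives $\phi(0)\le2\phi(x)-\phi(2x)$ for $0<x<1/2$. Averaging over $x$ gives $\phi(0)\le5S$.

If $\theta\le-1/2$, then $\phi(0)\ge\int_{-1/2}^{1/2}\phi\ge-S$. Otherwise, average the inequality $\phi(\theta)\ge2\phi(\theta-x)-\phi(\theta-2x)$ over $0<x<1/4$ to get $\phi(\theta)\ge-10S$. Choose $x\in(0,1)$ with $|\phi(x)|\le S$. Then $\phi(0)\ge\min\{\phi(\theta),\phi(x)\}\ge-10S$. ∎

Finally, a change of variables and the monotonicity of $p_F$ give

$$\Psi_F(L\mu)\ge L^{-2}\Psi_F(\mu)\quad(L\ge1),\qquad \frac{p_F(\mu)^\gamma}{2\mu^2}\le\Psi_F(\mu)\le\frac1{2\mu^2}. \tag{E.3}$$

## S.2 Proof of Theorem 1

Theorem 1 is the case $\eta=\alpha$ of the following lemma.

**Lemma 3.** *Under Assumption 1, with probability at least $1-\eta$, the true $F$ passes at every level $t$ with $C_1\varepsilon\Psi_F(t)\le\eta$.*

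*Proof.* Fix $t\le1/2$, and write $W,J,q$ for $W_F,J_F(t),q_F(t)$.

*Knots.* On $J$ the function $T$ has three monotone pieces, each of variation $t$. Cut each piece into $1/\delta$ parts of variation $\delta t$. Call the cut points, including $x_\pm$, knots. There are at most $4/\delta$ of them.

A window centred in $J$ that contains no knot has $N_F\le\delta t/2$. So every tested window $B=B(y,\ell)$ contains a knot $z$, and $B\subset B(z,2\ell)$. Put $h_0=t/u$, which is at most $|J|/2$ by (E.1).

*Windows with $2\ell\le h_0$.* By (E.1), $B(z,h_0)$ has mass at most $3t$. Cut it into $6/\delta$ parts of mass at most $\delta t/2$, and mark their endpoints together with $z$. Over all knots there are at most $28/\delta^2$ marked points. The interval between $x_-$ and a marked point has mass at most $\frac32u|J|+t\le4q$. By Chebyshev's inequality,

$$|W(x)-W(x_-)|\le\delta t/2\quad\text{at all marked points }x, \tag{E.4}$$

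except with probability $448\,\varepsilon q^\gamma/(\delta^4t^2)$. Since $F_n$ and $F$ are monotone, (E.4) gives $|W-W(x_-)|\le\delta t$ on every $B(z,h_0)$. So these windows pass.

*Windows with $2\ell>h_0$.* For $h=2^kh_0<4|J|$ with $k\ge1$, let $Y_{z,h}$ be the average of $|W-W(z)|$ over $B(z,h)$. Jensen's inequality and (E.1) give $\mathbb EY_{z,h}^2\le\varepsilon(2uh)^\gamma$. Since $u|J|\le2q$ and $1-2^{-\gamma}\ge\gamma/2$, the sum over $h$ is at most $32\varepsilon q^\gamma/\gamma$. Hence $Y_{z,h}\le\delta t/8$ for all $z$ and $h$, except with probability $8192\,\varepsilon q^\gamma/(\gamma\delta^3t^2)$.

Choose $h\in[2\ell,4\ell)$. On this event and (E.4), the average of $|W-W(x_-)|$ over $B$ is at most $\delta t/2+4Y_{z,h}\le\delta t$.

*Summing over levels.* Level $t$ therefore fails with probability at most $457\,\varepsilon q^\gamma/(\gamma\delta^4t^2)$. The same bound holds at $t=1$, by Chebyshev's inequality at quantiles spaced $\delta/2$ apart. By Lemma 1(ii),

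$$\frac{q_F(t)^\gamma}{t^2}\le72\int_{3t}^{6t}\frac{p_F(s)^\gamma}{s^3}\,ds .$$

These ranges of integration do not overlap for dyadic $t$. If $\tau$ is the smallest tested level, the total failure probability is at most $457\cdot72\cdot10^{12}\,\varepsilon\Psi_F(\tau)/\gamma\le\eta$. ∎

## S.3 Proof of Theorem 2

In this proof $G$ denotes the true distribution. Let $\sigma=\mu_G(\eta/(C_2\varepsilon))$. We may assume $\sigma<1$, since otherwise $K_G(\sigma)=\mathbb R$. Work on the event of Lemma 3, on which $G$ passes at all levels $t\ge\sigma$. Let $F$ be any accepted distribution.

We prove the following for every power of two $s\ge\sigma/8$:

$$J_F(s)\subset J_G(2s),\qquad J_G(s)\subset J_F(2s),\qquad q_F(s)\le2q_G(2s). \tag{H$_s$}$$

This is trivial for $s\ge1/2$. For $s\le1/4$ it follows once we show that

$$F-G\text{ has oscillation less than }s\text{ on }J_F(2s)\cup J_G(2s). \tag{E.5}$$

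Indeed, Lemma 1(i) then gives both inclusions, and $q_F(s)\le F(J_G(2s))\le q_G(2s)+s\le2q_G(2s)$.

Since $\Psi_F(1)=\Psi_G(1)\le\Psi_G(\sigma)$, both distributions pass at level $1$. Thus $|F-G|\le2\delta$ everywhere, and (E.5) holds for $s=1/4$ and $s=1/8$.

Now let $\sigma/8\le s\le1/16$, assume (H$_{s'}$) for all powers of two $s'\ge2s$, and put $t=8s$.

*Step 1: $F$ passes at level $t$.* For $r\ge t$, choose a power of two $s'\in[r,2r)$. Then

$$p_F(r)\le q_F(s')\le2q_G(2s')\le6p_G(12r).$$

It follows that $\Psi_F(t)\le864\,\Psi_G(12t)\le864\,\Psi_G(\sigma)\le\alpha/(C_1\varepsilon)$. So level $t$ is among those at which the accepted $F$ was tested.

*Step 2: a common window.* Fix $y\in J_F(2s)\cup J_G(2s)$. By (H$_{2s}$), $y\in J_F(4s)\cap J_G(4s)$. The function $\ell\mapsto N_F(B(y,\ell))$ is continuous and non-decreasing, and it vanishes at $0$. Let $\ell_F$ be the first $\ell$ at which it equals $\delta t$. By Lemma 1(iii) and (H$_{4s}$),

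$$\ell_F\le|J_F(4s)|\le\min\{|J_F(t)|,|J_G(t)|\}.$$

The same bound holds for $\ell_G$. Hence $B=B(y,\max(\ell_F,\ell_G))$ is tested at level $t$ for both $F$ and $G$.

Let $c=W_F(x_-^F)-W_G(x_-^G)$, where $x_-^F$ and $x_-^G$ are the left endpoints of $J_F(t)$ and $J_G(t)$. This number does not depend on $y$. Since $G-F=W_F-W_G$, the average of $|G-F-c|$ over $B$ is at most $2\delta t$.

*Step 3: from the average to the point.* Suppose $\ell_F\ge\ell_G$; the other case is symmetric. Then $|F-L|\le\delta t$ on $B$ for some affine $L$. So the average of $|G-L-c|$ over $B$ is at most $3\delta t$. Lemma 2, applied to $G-L-c$, gives

$$|G(y)-F(y)-c|\le61\,\delta t .$$

The oscillation in (E.5) is therefore at most $122\,\delta t=0.976\,s$. This completes the induction.

Take the power of two $s\in[\sigma/8,\sigma/4)$. Every mode of $F$ lies in $J_F(s)\subset J_G(2s)$. By Lemma 1(ii), $J_G(2s)\subset3K_G(\sigma)$. This holds for every accepted $F$, which proves the theorem. ∎

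## S.4 Proof of Theorem 3

Put $\mu=\mu_F(C_3\alpha/\varepsilon)$, $V=|K_F(\mu)|$ and $p=p_F$. By (E.3) and $\varepsilon\le\alpha$, we have $700\mu\le1$.

Let $f^*$ be the right-continuous non-increasing rearrangement of $f$ on $(0,\infty)$. Define

$$A(v)=\int_0^vf^*,\qquad m(v)=M(f^*(v))=A(v)-vf^*(v).$$

Both functions are non-decreasing, and $m\le A$. Also $A(|K_F(t)|)=p(t)$, and $m(v)\le t$ for $v<|K_F(t)|$. Write

$$u_j=f^*(2^j),\qquad b_j=2^{j-1}u_j,\qquad A_j=A(2^j),\qquad m_j=m(2^j).$$

Choose $j_0$ with $V/8<2^{j_0}\le V/4$. An integer $j_1\ge j_0$ is chosen in Step 4.

**Step 1: rearrangements and false peaks.** For non-dyadic $\theta\in(0,2^{j_1})$, define nested intervals $D_v\ni\theta$ of length $v$ as follows.

- For $v=2^j$ with $j\le j_1$, $D_v$ is the dyadic interval containing $\theta$.
- For $2^{j-1}<v<2^j\le2^{j_1}$, $D_v$ is the subinterval of $D_{2^j}$ that contains $D_{2^{j-1}}$.
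- For $v>2^{j_1}$, $D_v=[0,v]$.

Let $f_\theta(x)=f^*(\inf\{v:x\in D_v\})$ for $x\ge0$, and $f_\theta(x)=0$ for $x<0$. This is the density of a rearrangement $F_\theta$ with mode $\theta$. The shells $S_j=D_{2^j}\setminus D_{2^{j-1}}$ are disjoint, and $f_\theta\ge u_j$ on $S_j$. Let $U_j$ be the uniform law on $S_j$, so that $b_jU_j\le F_\theta$. We identify measures with their densities.

Given $\theta$ and $j$, draw $\theta'\sim U_j$ and put $\xi_j=(f_{\theta'}-f_\theta)_+$. The two densities agree outside $D_{2^j}$, and $f_\theta\ge f_{\theta'}$ on $D_{2^{j-1}}$. So $\xi_j$ is supported on $S_j$, and its mass is the non-random number $d_j=2A_{j-1}-A_j\le m_j$. Define the two-peaked distribution

$$\nu_j=\frac{F_\theta+\xi_j}{1+d_j}=\frac{\max(f_\theta,f_{\theta'})}{1+d_j}.$$

It is symmetric in $(\theta,\theta')$.

Let $v(u)=|\{f>u\}|$. If $f_{\theta'}(x)>u$, then $|x-\theta'|\le v(u)$. Since $\int_{u_j}^\infty v(u)\,du=m_j$, we obtain

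$$\xi_j(x)\le\int_{u_j}^{\sup f}\mathbf 1\{|x-\theta'|\le v(u)\}\,du,\qquad \mathbb E\,\xi_j\le2m_jU_j. \tag{E.6}$$

**Step 2: two peaks force a wide set.** Let $\pi_{j_0},\dots,\pi_{j_1}\ge0$ sum to $4\alpha$. Suppose that for each $\theta$ we have a sampling scheme with two properties. First, $\widehat{\mathrm{CS}}$ covers $\theta$ with probability at least $1-\alpha$. Second, with probability $\pi_j$ the scheme draws $\theta'\sim U_j$ and then an iid sample from $\nu_j$.

Take $\theta$ uniform on $(0,2^{j_1})$, and let $E$ be the event that some $\nu_j$ is used. On $E$, the joint law of $\theta$, $\theta'$ and the sample is unchanged when $\theta$ and $\theta'$ are swapped. Hence

$$\mathbb P(E,\ \theta'\notin\widehat{\mathrm{CS}})=\mathbb P(E,\ \theta\notin\widehat{\mathrm{CS}})\le\alpha .$$

Given $j$, the two points are uniform on adjacent intervals of length $2^{j-1}$. So $|\theta-\theta'|\ge2^{j-2}>V/32$ with probability $7/8$. The width therefore exceeds $V/32$ with probability at least $\frac78\cdot4\alpha-2\alpha>\alpha$. The same then holds for some fixed $\theta$.

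**Step 3: the variance bound.** Put $c=\gamma/12$, and suppose that

$$\pi_jm_j\le b_j/4,\qquad \pi_jm_j^2\le c\,\varepsilon\,b_jA_j^{\gamma-1}. \tag{E.7}$$

Define $\nu_*$ by $(1-4\alpha)\nu_*=F_\theta-\sum_j\pi_j\mathbb E\nu_j$. By (E.6) and (E.7), $\sum_j\pi_j\mathbb E\xi_j\le F_\theta/2$. As $4\alpha\le1/2$, $\nu_*$ is a probability measure.

Let $\nu$ equal $\nu_j$ with probability $\pi_j$, and $\nu_*$ otherwise. Draw the sample iid from $\nu$. It is exchangeable with marginal $F_\theta$.

Fix an interval $I$, and put $y=F_\theta(I)$ and $y_j=F_\theta(I\cap S_j)$. Since $A_j\ge\sum_{i\le j}y_i$, comparison with an integral gives $\sum_jy_jA_j^{\gamma-1}\le y^\gamma/\gamma$. Likewise $\sum_jb_jA_j^{\gamma-1}\le1/\gamma$. By (E.6), $\mathbb E\,\xi_j(I)^2\le2m_j^2U_j(I)$, and $b_jU_j(I)\le y_j$. Therefore

$$\sum_j\pi_j\mathbb E(\nu_j(I)-y)^2\le\sum_j\pi_j\big\{\mathbb E\,\xi_j(I)^2+m_j^2y^2\big\}\le\frac{3c\,\varepsilon y^\gamma}\gamma=\frac{\varepsilon y^\gamma}4 .$$

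By the Cauchy–Schwarz inequality and $4\alpha\le1/2$, the term $(1-4\alpha)(\nu_*(I)-y)^2$ is at most the left side. Thus $\operatorname{Var}\nu(I)\le\varepsilon y^\gamma/2$, and

$$\operatorname{Var}F_n(I)\le y/n+\operatorname{Var}\nu(I)\le\varepsilon y^\gamma .$$

So Assumption 1 holds, and Step 2 applies.

**Step 4: the weights exist.** Define the non-increasing function

$$\varphi(v)=\min\Big\{\frac1{4m(v)},\ \frac{c\,\varepsilon A(v)^{\gamma-1}}{m(v)^2}\Big\},$$

with $\varphi=\infty$ where $m=0$. Condition (E.7) says that $\pi_j\le b_j\varphi(2^j)$. Put $v_0=V/4$. Since $b_j\ge(A_{j+1}-A_j)/2$,

$$\sum_{j\ge j_0}b_j\varphi(2^j)\ge\frac12\int_{v_0}^\infty\varphi\,dA. \tag{E.8}$$

It suffices to show that this integral exceeds $8\alpha$, for then a finite $j_1$ and weights of total $4\alpha$ can be chosen.

Since $mA^{1-\gamma}$ is non-decreasing, the first term gives the minimum on some initial range $(v_0,v_1)$, possibly empty, and the second term gives it afterwards. If $\int_{v_0}^{v_1}dA/m>4$, we are done. Suppose not. We have

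$$A(v_0)\le u(\mu)v_0+\mu\le p(\mu)/4+\mu. \tag{E.9}$$

There are two cases.

- If $p(\mu)\ge20\mu$, then $m\le\mu$ on $(v_0,V)$ gives $\min\{A(v_1),p(\mu)\}\le A(v_0)+4\mu\le p(\mu)/2$. So $A(v_1)\le p(\mu)/2$.
- If $p(\mu)<20\mu$, then $m\le A$ gives $A(v_1)\le e^4A(v_0)\le6e^4\mu\le350\mu$.

In both cases $A(v_1)\le p(t)/2$ for all $t\ge700\mu$. Write $m^{-2}=\int_m^\infty2t^{-3}dt$ and apply Fubini's theorem:

$$\int_{v_1}^\infty\frac{A^{\gamma-1}}{m^2}\,dA\ge\int_{700\mu}^\infty\frac{2\{p(t)^\gamma-A(v_1)^\gamma\}}{\gamma t^3}\,dt\ge\Psi_F(700\mu).$$

By (E.3), $\int_{v_0}^\infty\varphi\,dA\ge c\,C_3\alpha/700^2>8\alpha$. ∎

## S.5 Proof of Theorem 4

Use the notation and Steps 1 and 2 of Appendix S.4, now with $\mu=\mu_F(C_3n\alpha)$. Put $t_1=M(0.9\sup f)$. By (3) and (E.3), $\mu\le t_1/4$. Hence $u(\mu)\ge0.9\sup f$, and so $\mu\le0.1V\sup f$.

Let $j_1$ be the largest $j$ with $u_j\ge0.9\sup f$. For $j_0\le j\le j_1$,

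$$\sup f-u_j\le u_j/9,\qquad b_j\ge\mu/2 .$$

Write $\bar m_j=\max(m_j,\mu)$.

**Step 1: the weights.** By (E.9), $A(v_0)\le p(t)/2$ for $t\ge4\mu$. The Fubini argument above then gives

$$\int_{v_0}^\infty\frac{dA}{\max(m,\mu)^2}\ge\Psi_F(4\mu)\ge\frac{C_3n\alpha}{16}.$$

The range where $m>t_1$ contributes at most $t_1^{-2}\le n\alpha$. As in (E.8),

$$\sum_{j=j_0}^{j_1}\frac{b_j}{\bar m_j^2}\ge\frac{n\alpha}2\Big(\frac{C_3}{16}-1\Big).$$

So we can choose weights of total $4\alpha$ with $\pi_j\bar m_j^2\le b_j/(1024n)$.

**Step 2: half of the mixture.** Fix $\theta$, and write $F$ for $F_\theta$. Since $\xi_j\le u_j/9$, the measure $2F-\mathbb E\nu_j$ is a probability measure. For each $j$, sample iid from $\nu_j$ with probability $\pi_j$, and iid from $2F-\mathbb E\nu_j$ with probability $\pi_j$. Sample iid from $F$ with probability $1/2-8\alpha$.

These components have total weight $1/2$. Their contribution to the law of any pair is $\frac12F\otimes F+\Gamma$, where

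$$\Gamma=\sum_j\pi_j\big\{\mathbb E(\nu_j-F)^{\otimes2}+(\mathbb E\nu_j-F)^{\otimes2}\big\}.$$

The signed measure $\Gamma$ is symmetric and has zero marginals. Dropping negative cross terms and using (E.6), we get the setwise bound

$$\Gamma\le\sum_j\pi_j\big\{\mathbb E\,\xi_j^{\otimes2}+4\bar m_j^2U_j^{\otimes2}\big\}+\frac{F\otimes F}{512n}. \tag{E.10}$$

It remains to construct an exchangeable sample whose pairs have law $F\otimes F-2\Gamma$. Using it with probability $1/2$ makes the whole mixture pairwise independent with marginal $F$.

**Step 3: cancelling the covariance.** Condition (3) implies $n\ge80$. So we can write $n=r+2k$ with integers $r,k$ and $n/4\le r\le3n/8$.

Put $N_j=\lceil32n^2\pi_j\bar m_j^2\rceil\le nb_j/32+1$. Cut $S_j$ into $N_j$ equal intervals and draw one point $\theta'$ uniformly from each. Attach to each such point the probability measure

$$\rho=\frac{\xi_j+(2\bar m_j-d_j)U_j}{2\bar m_j},$$

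where $\xi_j$ is computed from that point.

At most $2vN_j/2^{j-1}+2$ of these points lie within distance $v$ of any $x$. By (E.6), the sum of their $N_j$ measures has density on $S_j$ at most

$$u_j\Big(\frac{2N_j}{b_j}+\frac1{9\mu}\Big)\le u_j\Big(\frac n{16}+\frac5\mu\Big)\le\frac{nu_j}8 .$$

The sum over all $j$ is therefore at most $(r/2)F$. In particular, there are at most $r/2$ of these measures. Split what remains of $rF$ into equal probability measures. This gives random probability measures $\rho_1,\dots,\rho_r$ with $\sum_i\rho_i=rF$.

The measure $\Lambda=\mathbb E\sum_i\rho_i^{\otimes2}$ has marginals $rF$, and

$$\Lambda\ge8n^2\sum_j\pi_j\big\{\mathbb E\,\xi_j^{\otimes2}+\bar m_j^2U_j^{\otimes2}\big\}.$$

Define $\psi$ by

$$2k\,\psi=(2k-r)F\otimes F+\Lambda-2n(n-1)\Gamma .$$

By (E.10) and $2k-r\ge n/4$, $\psi$ is non-negative. It is thus a symmetric probability measure with marginals $F$.

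Given the $\rho_i$, draw one observation from each of them and $k$ pairs from $\psi$, all independently. The laws of the $n(n-1)$ ordered pairs of observations sum to

$$r^2F\otimes F-\Lambda+2k\psi+\{n(n-1)-r(r-1)-2k\}F\otimes F=n(n-1)(F\otimes F-2\Gamma).$$

A uniform random permutation now gives the required sample, and Step 2 of Appendix S.4 proves the lower bound.

Finally, for bounded $f$ we have $p(t)/t\ge u(t)/(\sup f-u(t))\to\infty$ as $t\to0$. By (E.3), $n\mu\ge p(\mu)/(2C_3\alpha\mu)\to\infty$ as $n\to\infty$. So (3) holds for all large $n$. ∎

## S.6 Proof of Theorem 5 and of the table in Section 2.4

We use a Perron–Frobenius argument on the cone of monotone functions. This idea has been used for a single regression dependent pair; see Schriever (1983).

Let $H$ be the Hilbert space of tuples $\phi=(\phi_1,\dots,\phi_n)$ with $\mathbb E\phi_i(X_i)=0$ and $\|\phi\|^2=\sum_i\mathbb E\phi_i(X_i)^2<\infty$. Define a bounded self-adjoint operator by

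$$(S\phi)_i(x)=-\sum_{j\ne i}\mathbb E[\phi_j(X_j)\mid X_i=x].$$

Then $\operatorname{Var}\sum_i\phi_i(X_i)=\|\phi\|^2-\langle\phi,S\phi\rangle$. Variances are non-negative, so the spectrum of $S$ lies in $(-\infty,1]$.

Suppose that all components of $\phi$ are non-decreasing. By hypothesis, so are those of $S^k\phi$. Two non-decreasing functions of one random variable have non-negative covariance, so $\langle\phi,S^k\phi\rangle\ge0$ for all $k$. If the spectral measure of $\phi$ charged $(-\infty,-1)$, these numbers would tend to $-\infty$ along odd $k$. Hence $\phi$ lies in the spectral subspace of $[-1,1]$.

Such $\phi$ span a dense subspace of $H$. Thus $\|S\|\le1$, which proves the inequality. Equality holds when $n=2$, $X_2=-X_1$, and $\phi_1=\phi_2$ is even. ∎

We now verify the table. The first three rows follow by summing covariances, and the fourth follows from Theorem 5. Under strong mixing,

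$$n\operatorname{Var}F_n(I)\le F(I)+2\sum_{k\ge1}\min\{F(I),Ak^{-a}\}\le C(A,a)\,F(I)^{1-1/a}.$$

Wide orthant dependence means that all upper and lower orthant probabilities are at most $g\ge1$ times their values under independence. Expanding products of indicators shows that the moment generating function of $nF_n(x)$ is at most $g$ times the binomial one. Hoeffding's argument then gives

$$\mathbb P(|F_n(x)-F(x)|>s)\le2ge^{-2ns^2}.$$

Integrating this bound gives $\operatorname{Var}F_n(I)\le2(1+\log2g)/n$. Also $\operatorname{Var}F_n(I)\le F(I)$, because $0\le F_n(I)\le1$. The geometric mean of these two bounds, with weights $1-\gamma$ and $\gamma$, gives the last row. ∎
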